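# Local Column-Based Matrix Reconstruction and Algorithms Subexponential in the Threshold Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph whose normalized Laplacian has at most $k$ eigenvalues below $\lambda$, and let $\delta\in(0,1]$. We prove that every matrix with columns indexed by the vertices has $O(k)$ sets of $O(k^\delta)$ columns each, such that projecting every column onto the best of their spans leaves squared error $O(\delta^{-1}\log(2/\delta)/\lambda)$ times the energy of the matrix on $G$. This trade-off is optimal up to the factor $\log(2/\delta)$. The underlying spectral theorem gives algorithms whose running time is exponential in $k^\delta$ rather than in $k$. For Unique Games with $q$ labels and optimum violating an $\varepsilon$ fraction of the constraints, we satisfy 99% of them in time $q^{O(k^\delta)}\mathrm{poly}(|G|)$ with $\delta=O(\frac{\varepsilon}{\lambda}\log\frac{\lambda}{\varepsilon})$. For Minimum Bisection with exact balance, we obtain ratio $O(\log 2k+\delta^{-1}\log(2/\delta)/\lambda)$ in time $2^{O(k^\delta)}\mathrm{poly}(|G|)$.

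## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with positive integer edge weights of total $W$. Let $\pi(u)=\deg(u)/2W$, and let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian. The *energy* of a matrix $X$ with columns $X_u$, $u\in V$, is

$$\mathcal E(X)=\tfrac12\,\mathbb E_{uv}|X_u-X_v|^2,$$

where the edge $uv$ is drawn in proportion to its weight. For $S\subseteq V$, write $\mathrm{dist}(X_u,S)$ for the distance from $X_u$ to the span of the columns in $S$.

After column $u$ is scaled by $\sqrt{\pi(u)}$, the best rank-$k$ approximation of $X$ has squared Frobenius error at most $\mathcal E(X)/\lambda_{k+1}$. The column selection theorem of Guruswami and Sinop [9] therefore gives a set $S$ of at most $2k$ columns with

$$(1.1)\qquad \sum_u\pi(u)\,\mathrm{dist}(X_u,S)^2\le 2\,\mathcal E(X)/\lambda_{k+1}.$$

This inequality drives their algorithms for graph partitioning and Unique Games [8], and those algorithms motivated [9]. The running time is exponential in $|S|$. It is thus exponential in the *threshold rank* $k$, the number of eigenvalues below a chosen level.

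No single set of fewer than $k$ columns can satisfy a bound like (1.1), as a graph with $k$ components shows. We show that the exponent can nevertheless be reduced to any power of $k$, because different vertices may use different sets. In the three theorems below, $\lambda_{k+1}>0$ and $\delta\in(0,1]$.

THEOREM 1.1. *Every matrix $X$ has a family $\mathcal S$ of at most $6k$ sets, each of $O(k^\delta)$ columns, such that*

$$(1.2)\qquad \sum_u\pi(u)\min_{S\in\mathcal S}\mathrm{dist}(X_u,S)^2\le O\Big(\frac{\log(2/\delta)}{\delta}\Big)\frac{\mathcal E(X)}{\lambda_{k+1}}.$$

*A factor $\Omega(1/\delta)$ is necessary, even if $\mathrm{poly}(k)$ sets are allowed.*

In Unique Games, each edge carries a bijection between the $q\ge 2$ possible labels of its endpoints. A labeling violates the edge if it disagrees with the bijection.

THEOREM 1.2. *There is a constant $c>0$ with the following property. Let $\eta\in(0,1)$, and suppose that a Unique Games instance on $G$ has a labeling violating at most a fraction*

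$$\varepsilon\le c\cdot\frac{\delta}{\log(2/\delta)}\cdot\eta^2\min\{\eta,\lambda_{k+1}\}$$

*of the edge weight. Then a labeling violating at most an $\eta$ fraction in expectation can be found in expected time $q^{O(k^\delta)}\mathrm{poly}(W,1/\eta)$.*

THEOREM 1.3. *For any $t\le n$, one can find a set of exactly $t$ vertices whose cut weight is within a factor*

$$O\Big(\log 2k+\frac{\log(2/\delta)}{\delta\,\lambda_{k+1}}\Big)$$

*of the minimum over all such sets, in expected time $2^{O(k^\delta)}\mathrm{poly}(W)$.*

Time is measured in arithmetic operations on real numbers, with symmetric eigendecomposition, exponentials and logarithms treated as exact.

**1.1 Relation to previous work** There are two lines of algorithms for nearly satisfiable Unique Games that we build on. The first is governed by the spectrum. It began with expanders [2] and with Kolla's enumeration of eigenspaces [12]. It reached general constraint graphs through Barak, Raghavendra and Steurer [3] and Guruswami and Sinop [8, 10], in time exponential in $k$. The second is the algorithm of Arora, Barak and Steurer [1], which works on every graph in time subexponential in $n$. Figure 1 summarizes these results.

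| Paper | Problem | Guarantee | Exponential part of running time |
|---|---|---|---|
| This work | Unique Games | 99% satisfied | $q^{O(k^\delta)}$, $\delta=O(\frac\varepsilon\lambda\log\frac\lambda\varepsilon)$ |
| [8, 10] | Unique Games | $O(\varepsilon/\lambda)$ violated | $q^{O(k)}$ |
| [1] | Unique Games | 99% satisfied | $\exp(q\,n^{\mathrm{poly}(\varepsilon)})$ |
| This work | Bisection | ratio $O(\log 2k+\frac{\log(2/\delta)}{\delta\lambda})$ | $2^{O(k^\delta)}$ |
| [8, 10] | Near-exact bisection | ratio $O(1/\lambda)$ | $2^{O(k)}$ |
| [17] | Bisection | ratio $O(\log n)$ | none |

Figure 1: Guarantees and running times. Here $\lambda=\lambda_{k+1}$, and $\varepsilon/\lambda$ is below a small constant.

Theorem 1.2 joins the two lines. Taking $k=n-1$, for which $\lambda_{k+1}\ge1$, gives a subexponential algorithm on all graphs as in [1]. In general the threshold rank takes the place of $n$ in that running time.

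The theorem also enlarges the class of instances known to be easy. For fixed $q$, the algorithm of [10] is polynomial when $O(\log n)$ eigenvalues lie below a constant threshold. Ours is polynomial for $(\log n)^C$ such eigenvalues, for any constant $C$, once $\varepsilon$ is small in terms of $C$ and the threshold. On the other hand, for fixed $\varepsilon$ the exponent $k^\delta$ cannot be replaced by $k^{o(1)}$ for all fixed $q$, assuming the randomized Exponential Time Hypothesis and the Unique Games Conjecture. A proof of the latter was recently announced [15].

When $\lambda_{k+1}\le1/\log 2k$, Theorem 1.3 attains the ratio of [8] up to a factor depending only on $\delta$, with $k^\delta$ in the exponent. We do not know how to remove the term $\log 2k$. Doing so would give a subexponential constant-factor approximation for bisection on all graphs. Manurangsi and Trevisan [14] give trade-offs between time and ratio for related cut problems in terms of $n$.

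The closest structural results concern clustering. Kwok et al. [13] approximate an eigenvector by a step function with $2k$ values. Oveis Gharan and Trevisan [16] cover most of a vector solution by $2k$ balls, losing a factor $\log^2k$. In Theorem 1.1 the balls become subspaces of dimension $O(k^\delta)$, and for fixed $\delta$ the loss is constant.

**1.2 Our Techniques** All three upper bounds rest on one spectral statement, Theorem 3.1. A set that supports a function of small Rayleigh quotient has a subset that still supports such a function and that has only $O(k^\delta)$ small local eigenvalues.

We find this subset by repeated shrinking. Arora, Barak and Steurer [1] turn many small eigenvalues into a small set by running a random walk from a vertex and thresholding it. The point mass at a vertex has squared norm about $n$, which is how $n$ enters their exponent.

Our main step is to replace the point mass by a nonnegative function that loses only a factor $O(k)$, yet still correlates with the low eigenfunctions. It is built from a tensor power of the spectral embedding, using the local-to-global argument of [2, 3]. We measure the size of a set by leverage scores, which limits the total shrinking to a factor $2k$. The thresholding is analyzed as in the spectral profile method [7].

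We prove the spectral statement in Section 3 and the bound (1.2) in Section 4. Section 5 treats Unique Games. Section 6 treats bisection by adapting the random hierarchies of [4, 6] and Räcke's use of trees [17] to sets of columns. The lower bound is in Section 7.

## 2 Preliminaries and Notation

We assume that $G$ has no loops or isolated vertices, so $n\le2W$. For functions on $V$ we write $\langle f,g\rangle=\sum_u\pi(u)f(u)g(u)$ and $\|f\|^2=\langle f,f\rangle$. Norms, energies and projections extend coordinatewise to vector-valued functions. The Euclidean norm is $|\cdot|$ and the Euclidean inner product is $x\cdot y$.

Throughout, $0<\lambda\le\lambda_{k+1}$. We may assume $\delta\ge1/\log_2(2k)$, since at that value $k^\delta\le2$. Set

$$J=\lceil4/\delta\rceil,\quad N=2\lceil\log_2J\rceil,\quad L=JN,\quad a=\frac{\ln(2^{11}k)}{J},\quad d=\lceil2^{19}e^{4a}\rceil .$$

Then $L=O(\delta^{-1}\log(2/\delta))$ and $d=O(k^\delta)$.

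Let $\phi_1,\dots,\phi_k$ be orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_k$, and let $P$ project onto their span. The *leverage measure* is the probability measure $\mu(u)=\frac1k\pi(u)\sum_i\phi_i(u)^2$.

LEMMA 2.1. *If $g$ vanishes outside $B$, then $\lambda\|g-Pg\|^2\le\mathcal E(g)$ and $\|Pg\|^2\le k\mu(B)\|g\|^2$. In particular, if $g\ne0$ and $\mathcal E(g)\le\frac\lambda2\|g\|^2$, then $\mu(B)\ge\frac1{2k}$.*

*Proof.* The first bound is the spectral theorem. For the second, apply Cauchy–Schwarz to each $\langle g,\phi_i1_B\rangle$ and sum over $i$. ∎

For $i\in\mathbb Z$ and $s\ge0$, let $\tau_i(s)$ be the distance from $s$ to the complement of $(2^{i-1},2^{i+1})$. Let $\tau(s)=(\tau_i(s))_i$. At most two coordinates of $\tau(s)$ are nonzero, and the following is a direct check.

OBSERVATION 2.1. *We have $s/3\le|\tau(s)|\le s$ and $|\tau(s)-\tau(s')|^2\le2(s-s')^2$. Also $\tau(s)\cdot\tau(s')\ge0$, with equality unless $s/4<s'<4s$.*

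We will use online gradient ascent in the following form.

LEMMA 2.2. (ZINKEVICH [18]) *Let $\mathcal K$ be a compact convex set of diameter at most $\Delta$. Suppose that for each $y\in\mathcal K$ we can compute an affine function $g$ with $g(y)\le0$ and $|\nabla g|\le\Delta'$. Then with $T=\lceil(\Delta\Delta'/\xi)^2\rceil$ such computations and projections onto $\mathcal K$, we obtain $g_1,\dots,g_T$ whose average is at most $\xi$ on all of $\mathcal K$.*

*Proof.* Let $s=\xi/\Delta'^2$ and let $y_{t+1}$ be the projection of $y_t+s\nabla g_t$. For $y\in\mathcal K$ we have $|y_{t+1}-y|^2\le|y_t-y|^2-2s\,g_t(y)+s^2\Delta'^2$. Sum over $t$. ∎

## 3 Bound on local eigenvalues

Fix a *potential* $\Lambda:V\to[0,\infty)$ and let $Q(g)=\mathcal E(g)+\langle\Lambda,g^2\rangle$. For nonempty $A\subseteq V$, let $\ell(A)$ be the minimum of $Q(g)$ over unit-norm functions vanishing outside $A$. A minimizer $h$ can be taken nonnegative. We call it a *ground state* of $A$ if it is positive on all of $A$. This can always be arranged by replacing $A$ with the support of $h$, which does not change $\ell(A)$.

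Given a ground state $h$, let $\pi_h=\pi h^2$, a probability measure on $A$. Write $\langle\cdot,\cdot\rangle_h$ and $\|\cdot\|_h$ for its inner product and norm, and let

$$\mathcal E_h(f)=\tfrac12\,\mathbb E_{uv}\,h(u)h(v)\,|f(u)-f(v)|^2 .$$

Testing the eigenvalue equation for $h$ against $hf^2$ gives the standard ground state identity

$$(3.1)\qquad Q(hf)=\ell(A)\|f\|_h^2+\mathcal E_h(f).$$

The *local eigenvalues* $0=\gamma_1\le\gamma_2\le\cdots$ are those of $\mathcal E_h$ with respect to $\|\cdot\|_h$. We set $\gamma_i=\infty$ for $i>|A|$. The form $\mathcal E_h$ defines a reversible Markov semigroup $H_t$. It is self-adjoint, and it preserves both nonnegativity and $\langle f,1\rangle_h$.

THEOREM 3.1. *Suppose $\ell(R)\le\lambda/8$ and $0<\beta\le\lambda/256$. In polynomial time one can find $A\subseteq R$ and a ground state $h$ of $A$ such that*

$$\ell(A)\le\ell(R)+\beta\qquad\text{and}\qquad\gamma_d>\beta/L .$$

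In the next two lemmas, $A$ has ground state $h$, and we assume $\ell(A)\le\lambda/2$ and $\gamma_d\le\beta/L$. We first construct the starting point of the walk.

LEMMA 3.1. *Let $\bar\varrho\ge0$ satisfy $\langle\bar\varrho,1\rangle_h=1$. One can find $p\ge0$ with $\langle p,1\rangle_h=1$, and $Z>0$, such that*

$$\langle p,\bar\varrho\rangle_h\le Z/8,\qquad\|p\|_h^2\le2kZ,\qquad\|p_{\rm low}\|_h^2\ge e^{3a}Z,$$

*where $p_{\rm low}$ is the projection of $p$ onto the first $d$ local eigenfunctions.*

*Proof.* Let $F:A\to\mathbb R^d$ list these eigenfunctions, chosen orthonormal with the first one constant. Then $F$ never vanishes, $\|F\|_h^2=d$ and $\mathcal E_h(F)\le d\beta/L$. Put $\bar F=F/|F|$ and $c(u,v)=\bar F(u)\cdot\bar F(v)$, and define

$$\Psi(u)=\tau(|F(u)|)\otimes\bar F(u)^{\otimes J}.$$

Write $s=|F(u)|$, $s'=|F(v)|$ and $c=c(u,v)$. Since $1-c^J\le J(1-c)$, Observation 2.1 gives

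$$\begin{aligned}|\Psi(u)-\Psi(v)|^2&=|\tau(s)-\tau(s')|^2+2\,\tau(s)\cdot\tau(s')\,(1-c^J)\\&\le2(s-s')^2+2Jss'(1-c)\le J\,|F(u)-F(v)|^2 .\end{aligned}$$

Hence $\mathcal E_h(\Psi)\le d\beta/N\le d\beta/2$, while $\|\Psi\|_h\ge\sqrt d/3$.

If $P(hf)=0$, then (3.1) and Lemma 2.1 give $\mathcal E_h(f)\ge\frac\lambda2\|f\|_h^2$. So at most $k$ local eigenvalues are below $\lambda/2$. Let $P'$ project onto their eigenfunctions. Then

$$\|\Psi-P'\Psi\|_h^2\le2\mathcal E_h(\Psi)/\lambda\le d/256 .$$

Call $u$ *good* if $\bar\varrho(u)\le256|F(u)|^2/d$. Let $\Psi'$ equal $\Psi$ on good vertices and $0$ elsewhere. On the other vertices $|\Psi|^2\le|F|^2<d\bar\varrho/256$, so $\|\Psi-\Psi'\|_h^2\le d/256$. Therefore

$$\|P'\Psi'\|_h\ge\Big(\frac13-\frac1{16}-\frac1{16}\Big)\sqrt d\ge\frac{\sqrt d}5 .$$

Let $M$ be the operator on $L^2(\pi_h)$ with kernel $\Psi'(u)\cdot\Psi'(v)$. We have $\|P'\Psi'\|_h^2=\mathsf{Tr}(P'M)\le\sqrt k\,\|M\|_F$. Thus

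$$(3.2)\qquad\sum_{u,v}\pi_h(u)\pi_h(v)\big(\Psi'(u)\cdot\Psi'(v)\big)^2\ge\frac{d^2}{2^{10}k}.$$

Let $\nu=\pi_h|F|^2/d$, a probability measure. Call a pair *comparable* if both vertices are good and their values of $|F|$ are within a factor $4$. Only comparable pairs contribute to (3.2), so

$$\mathbb E_{u,v\sim\nu}\big[c(u,v)^{2J}\,1_{\rm comparable}\big]\ge2^{-10}/k .$$

Pairs with $|c(u,v)|<e^{-a/2}$ contribute at most $e^{-aJ}=2^{-11}/k$. Consequently there are a vertex $v$ and a sign such that

$$B=\{u:\ (u,v)\text{ is comparable and }\pm c(u,v)\ge e^{-a/2}\}$$

has $\nu(B)\ge2^{-12}/k$. We find them by trying all choices.

Set $s=|F(v)|$, $p=1_B/\pi_h(B)$ and $Z=2^{15}s^2/d$. On $B$ we have $s/4\le|F|\le4s$, and the three bounds follow in turn.

1. On $B$ we have $\bar\varrho\le2^{12}s^2/d=Z/8$.
2. Since $\nu(B)\le16s^2\pi_h(B)/d$, we get $\|p\|_h^2=1/\pi_h(B)\le2kZ$.
3. The coordinate vector of $p_{\rm low}$ is the $\pi_h$-average of $F$ over $B$. Its inner product with $\pm\bar F(v)$ is at least $e^{-a/2}s/4$. So $\|p_{\rm low}\|_h^2\ge e^{-a}s^2/16\ge e^{3a}Z$, by the choice of $d$. ∎

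We now run the walk from $p$. Let $\alpha=\beta/\ln(2k)$.

LEMMA 3.2. *One can find a nonempty $B\subsetneq A$ with*

$$\ell(B)-\ell(A)<\alpha\min\Big\{\ln\frac{\mu(A)}{\mu(B)},\ \ln2k\Big\}.$$

*Proof.* By Lemma 2.1, $\mu(A)>0$. Let $\varrho=\mu/(\mu(A)\pi_h)$ on $A$, so that $\langle\varrho,1\rangle_h=1$. Put $t_i=i/\alpha$, and apply Lemma 3.1 to $\bar\varrho=\frac1N\sum_{i=1}^NH_{t_i}\varrho$. Define

$$y(t)=\ln\big(\|H_tp\|_h^2/Z\big).$$

This is the logarithm of a positive combination of nonincreasing exponentials, so it is convex and nonincreasing. By Lemma 3.1,

$$y(0)\le\ln2k,\qquad y(t_N)\ge3a-\frac{2t_N\beta}L=3a-\frac{2\ln2k}J>a .$$

Call $i\in\{1,\dots,N\}$ *typical* if $\langle H_{t_i}p,\varrho\rangle_h\le Z/4$. The average of these nonnegative inner products is $\langle p,\bar\varrho\rangle_h\le Z/8$, so at least $N/2$ indices are typical. Some typical $i$ satisfies $y(t_{i-1})<2y(t_i)$, since otherwise $y(t_N)\le2^{-N/2}y(0)\le(\ln2k)/J<a$. Fix this $i$ and let $f=H_{t_i}p$. By convexity,

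$$\frac{2\mathcal E_h(f)}{\|f\|_h^2}=-y'(t_i)\le\alpha\big(y(t_{i-1})-y(t_i)\big)<\alpha\,y(t_i).$$

Let $\theta=\|f\|_h^2/4$ and $g=(f-\theta)_+$, and let $B$ be the support of $g$. We have $g^2\ge f^2-2\theta f$ and $\langle f,1\rangle_h=1$, so $\|g\|_h^2\ge\|f\|_h^2/2$. Also $\mathcal E_h(g)\le\mathcal E_h(f)$. Now (3.1) gives

$$\ell(B)-\ell(A)\le\mathcal E_h(g)/\|g\|_h^2<\alpha\,y(t_i).$$

Markov's inequality gives $\mu(B)/\mu(A)\le\langle f,\varrho\rangle_h/\theta\le e^{-y(t_i)}$. Since $0<y(t_i)\le\ln2k$, the set $B$ is a proper subset of $A$ and satisfies the claim. ∎

*Proof of Theorem 3.1.* Start with $A=R$. Pass to the support of a nonnegative minimizer, and stop if $\gamma_d>\beta/L$. Otherwise replace $A$ by the set from Lemma 3.2 and repeat. There are at most $n$ rounds.

We claim that throughout the process

$$\ell(A)\le\lambda/2\qquad\text{and}\qquad\ell(A)+\alpha\ln\mu(A)\le\ell(R)+\alpha\ln\mu(R).$$

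The first inequality gives $\mu(A)\ge1/2k$ by Lemma 2.1, and then the second gives $\ell(A)\le\ell(R)+\beta$. Passing to a support preserves both. A set $B$ from Lemma 3.2 has $\ell(B)<\ell(R)+2\beta\le\lambda/2$, and it decreases the left side of the second inequality. This proves the claim and the theorem. ∎

## 6-free summary of notation is not needed below; we keep $J,N,L,d$ as above.

## 4 Bounds on local column reconstruction

We use the main theorem of [9]: for $r\ge d$, one can find in polynomial time $r$ columns of a matrix whose span leaves squared Frobenius error at most $\frac{r+1}{r+1-d}$ times that of the best rank-$d$ approximation. For $r=2d$ the factor is at most $2$.

Define the energy density

$$e(u)=\frac1{2\deg(u)}\sum_vw_{uv}|X_u-X_v|^2,$$

where $w_{uv}$ is the edge weight. Then $\langle e,1\rangle=\mathcal E(X)$. Since $h(u)h(v)\le\frac12(h(u)^2+h(v)^2)$, we also have $\mathcal E_h(X)\le\langle e,h^2\rangle$. Let $\kappa=2^{13}L$.

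LEMMA 4.1. *Let $s>0$, and suppose $\ell(R)\le\lambda/8$ for the potential $\Lambda=\kappa e/s^2$. One can find a set $S$ of at most $2d$ columns such that*

$$\mu\{u\in R:\mathrm{dist}(X_u,S)\le s\}\ge\frac1{5k}.$$

*Proof.* Apply Theorem 3.1 with $\beta=\lambda/256$. It gives $A\subseteq R$ and a ground state with $Q(h)\le\lambda/7$. Hence $\mathcal E_h(X)\le\lambda s^2/7\kappa$.

If $|A|\le2d$, take $S=A$. Otherwise consider the matrix with columns $\sqrt{\pi_h(u)}X_u$, $u\in A$. Its best rank-$d$ error is at most $\mathcal E_h(X)/\gamma_d$, and we choose $S$ by [9]. In both cases

$$\sum_u\pi_h(u)\,\mathrm{dist}(X_u,S)^2\le2\cdot\frac{256L}\lambda\cdot\frac{\lambda s^2}{7\kappa}\le\frac{s^2}{64}.$$

So $C=\{u\in A:\mathrm{dist}(X_u,S)\le s\}$ satisfies $\|h-h1_C\|\le1/8$. By Lemma 2.1, $\|h-Ph\|\le7^{-1/2}$, and therefore

$$k\mu(C)\ge\|P(h1_C)\|^2\ge\big(1-7^{-1/2}-\tfrac18\big)^2>\tfrac15 .\qquad∎$$

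THEOREM 4.1. *For every $X$ and $\xi>0$, there is a family $\mathcal S$ of at most $5k+1$ sets, each of size at most $2d$, such that $\sigma(u)=\min_{S\in\mathcal S}\mathrm{dist}(X_u,S)$ satisfies*

$$\|\sigma\|^2\le2^{22}L\,\mathcal E(X)/\lambda+\xi .$$

*It can be found in time polynomial in the dimensions of $X$ and in $\log(2+\max_u|X_u|^2/\xi)$.*

*Proof.* Let $i_0$ be the largest integer with $4^{i_0+1}\le\xi$. Start with $\mathcal S=\{\emptyset\}$ and run stages $i=i_0,i_0+1,\dots$. In stage $i$, let $R$ be the set of vertices at distance more than $2^i$ from every span chosen so far. While $R$ is nonempty and Lemma 4.1 applies with $s=2^i$, add the set it gives and update $R$. The process ends once $2^i\ge\max_u|X_u|$.

A vertex that leaves $R$ never returns, and each addition removes leverage at least $1/5k$. So there are at most $5k$ additions.

Let $\sigma$ refer to the final family, and put $g_i=\tau_{i+1}(\sigma)$ for $i\ge i_0$. The function $g_i$ is supported where $\sigma>2^i$, and these vertices were still in $R$ when stage $i$ ended. The stopping rule therefore gives

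$$\frac\lambda8\|g_i\|^2\le\mathcal E(g_i)+\kappa\,\langle e,g_i^2\rangle/4^i .$$

We sum this over $i$. Since $|\sigma(u)-\sigma(v)|\le|X_u-X_v|$, Observation 2.1 gives $\sum_i\mathcal E(g_i)\le2\mathcal E(X)$. Also $g_i^2\le\frac94\cdot4^i$, and at most two of the $g_i$ are nonzero at any vertex. Hence

$$\sum_i\|g_i\|^2\le\frac8\lambda\Big(2+\frac92\kappa\Big)\mathcal E(X).$$

Finally, $\sigma^2\le9\sum_{i\ge i_0}g_i^2+\xi$ at every vertex. ∎

There are finitely many families, so letting $\xi\to0$ with $\lambda=\lambda_{k+1}$ proves (1.2).

## 5 Fast algorithm for Unique Games

We use the following result of [8, 10]. On a weighted constraint graph whose $d$th smallest normalized Laplacian eigenvalue is $\lambda'$, the minimum violated weight can be approximated within a factor $3/\min\{1,\lambda'\}$ in time $q^{O(d)}n^{O(1)}$.

In this section $\lambda=\min\{\eta,\lambda_{k+1}\}$ and $\beta=\eta\lambda/256$. For $h\ge0$, let $G_h$ be the graph on the support of $h$ with weights $w_{uv}h(u)h(v)$.

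LEMMA 5.1. *In time $\mathrm{poly}(W,1/\eta)$ one can find nonnegative unit-norm functions $h_1,\dots,h_T$ with the following properties, where $\mathbb E_t$ averages over $t$ and $\omega=\mathbb E_th_t^2$.*

1. *$\mathbb E_t\,\mathcal E(h_t)\le2\beta$.*
2. *$\omega\le17/16$ everywhere, and $\pi\{\omega<1/2\}\le\eta/8$.*
3. *Each $G_{h_t}$ has fewer than $d$ vertices, or its $d$th normalized Laplacian eigenvalue is at least $\beta/2L$.*

*Proof.* Let $\mathcal K=\{\Lambda\ge0:\langle\Lambda,1\rangle\le\lambda/8\}$. For $\Lambda\in\mathcal K$, the constant function shows that $\ell(V)\le\langle\Lambda,1\rangle$. So Theorem 3.1 gives an $h$ for which the affine function

$$g(\Lambda')=\mathcal E(h)+\langle\Lambda',h^2-1\rangle-\beta$$

satisfies $g(\Lambda)\le0$. The diameter of $\mathcal K$ is at most $\lambda W$, and $|\nabla g|\le2$. Lemma 2.2 with $\xi=\beta$ yields

$$\mathbb E_t\,\mathcal E(h_t)+\langle\Lambda,\omega-1\rangle\le2\beta\qquad\text{for all }\Lambda\in\mathcal K .$$

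Taking $\Lambda=0$ proves the first property. Taking $\Lambda$ supported on one vertex gives $\omega\le1+\eta/16$. Since $\langle\omega,1\rangle=1$, it follows that $\langle(1-\omega)_+,1\rangle\le\eta/16$. This proves the second.

For the third, the eigenvalue equation for $h$ shows that the degree of $u$ in $G_h$, divided by $2W$, is $D(u)=\pi_h(u)(1+\Lambda(u)-\ell(A))$. By (3.1),

$$\sum_uD(u)f(u)^2\le\|f\|_h^2+Q(hf)-\ell(A)\|f\|_h^2=\|f\|_h^2+\mathcal E_h(f).$$

On a subspace of codimension $d-1$ we have $\|f\|_h^2\le(L/\beta)\mathcal E_h(f)$. There the Rayleigh quotient in $G_h$ is at least $1/(1+L/\beta)\ge\beta/2L$. ∎

The algorithm solves each piece separately and combines the answers by the correlated sampling of Kleinberg and Tardos [11].

---

**Algorithm 1** `Local-Unique-Games`

**Input:** A Unique Games instance on $G$, and $k,\delta,\eta$.
**Output:** A labeling of $V$.
**Procedure:**

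1. Compute $h_1,\dots,h_T$ by Lemma 5.1.
2. For each $t$, label $G_{h_t}$ by the algorithm of [8, 10], or by exhaustive search if it has fewer than $d$ vertices. Call the result $x^t$.
3. Until every vertex with $\omega\ge1/2$ is labeled:

    (a) Draw $t\in\{1,\dots,T\}$ and $\theta\in[0,2W]$ uniformly.

    (b) Give each unlabeled $u$ with $h_t(u)^2>\theta$ the label $x^t(u)$.
4. Label the remaining vertices arbitrarily.

---

THEOREM 5.1. *If some labeling violates at most a fraction $\varepsilon\le2^{-14}\eta^2\lambda/L$, then Algorithm 1 violates at most an $\eta$ fraction in expectation. Its expected running time is $q^{O(d)}\mathrm{poly}(W,1/\eta)$.*

*Proof of Correctness.* Edges with both endpoints in $\{\omega<1/2\}$ have at most an $\eta/8$ fraction of the weight. For any other edge $uv$, consider the first draw that labels $u$ or $v$. The edge can be violated only if that draw labels just one endpoint, or labels both by an $x^t$ that violates $uv$.

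Let $I_t(uv)$ indicate that $x^t$ violates $uv$. Note that $h_t^2\le2W$ and $\mathbb E_t\max\{h_t(u)^2,h_t(v)^2\}\ge1/2$. So the probability of a violation is at most

$$(5.1)\qquad2\,\mathbb E_t\big|h_t(u)^2-h_t(v)^2\big|+2\,\mathbb E_t\,h_t(u)h_t(v)I_t(uv).$$

By Cauchy–Schwarz, $\mathbb E_{uv}|h_t(u)^2-h_t(v)^2|\le\sqrt{8\mathcal E(h_t)}$. The first term of (5.1) therefore averages over edges to at most $8\sqrt\beta\le\eta/2$.

Let $I^*$ indicate the edges violated by the promised labeling. Step 2 has approximation ratio at most $6L/\beta$, and $\mathbb E_th_t(u)h_t(v)\le\frac12(\omega(u)+\omega(v))\le17/16$. So the second term averages to at most

$$\frac{12L}\beta\,\mathbb E_{uv}\mathbb E_t\,h_t(u)h_t(v)I^*(uv)\le\frac{13L\varepsilon}\beta\le\frac\eta4 .$$

The three contributions sum to less than $\eta$. ∎

*Proof of Running Time.* Steps 1 and 2 have the stated cost. Each draw in Step 3 reaches a given vertex with $\omega\ge1/2$ with probability at least $1/4W$. So $O(W\log n)$ draws suffice in expectation. ∎

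This proves Theorem 1.2.

## 6 Fast algorithm for bisection

Let $\lambda=\lambda_{k+1}$. For $x\in\{0,1\}^V$, the energy $\mathcal E(x)$ is the cut weight divided by $2W$. We have $\lambda\ge1/2Wn$, by applying [5, Lemma 1.9] to each component. The accuracy $\xi=1/\mathrm{poly}(W)$ is fixed at the end of the section.

DEFINITION 6.1. *A* predictor *consists of a family $\mathcal S$ of at most $6k$ sets of size at most $2d$ and, for each vertex $u$, a vector $c_u$ supported on some $S(u)\in\mathcal S$. Its error on $x$ is $\mathrm{err}(x)=\sum_u\pi(u)(x_u-c_u\cdot x)^2$.*

LEMMA 6.1. *In polynomial time one can list predictors with $|c_u|\le\mathrm{poly}(W)$ such that, for each $x\in\{0,1\}^V$, one of them has $\mathrm{err}(x)\le O(L/\lambda)\,(\mathcal E(x)+\xi)$.*

*Proof.* Let $\mathcal K=\{Y\succeq0:\mathsf{Tr}\,Y\le n\}$. Regard $\mathrm{err}$ and $\mathcal E$ as linear functions of $Y=xx^T$. Given $Y\in\mathcal K$, apply Theorem 4.1 to $X=(Y+\xi I)^{1/2}$. Let $c_u$ be the coefficients of the projection of $X_u$ onto its nearest span. Then

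$$\mathrm{err}(Y)\le\mathrm{err}(Y+\xi I)=\|\sigma\|^2\le2^{22}L\,(\mathcal E(Y)+\xi)/\lambda+\xi .$$

With $\mathbf 1_u$ the $u$th unit vector, we also have $\xi|\mathbf 1_u-c_u|^2\le\sigma(u)^2\le n+1$, which bounds $c_u$. Apply Lemma 2.2 to the difference between the first and last expressions in the display, as a function of $Y$. ∎

DEFINITION 6.2. *A* tree bound *for $\mathcal S$ is a rooted tree with leaf set $V$, together with a function $\mathcal T$ of states on its nodes. A leaf $u$ has a state $x_u\in\{0,1\}$. An internal node has an associated set $S\in\mathcal S$ and a state in $\{0,1\}^S$. The function $\mathcal T$ is a sum of terms, each depending on one node or on one node and its parent, and $\mathcal T\ge\mathcal E(x)$ for all states. We write $\mathcal T(x)$ for its value when every internal node has the state $x|_S$.*

LEMMA 6.2. *Given a predictor from Lemma 6.1, in expected time $2^{O(d)}\mathrm{poly}(W)$ one can list tree bounds of polynomial size such that, for each $x\in\{0,1\}^V$, one of them has*

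$$\mathcal T(x)\le O\big(\log(2k)\,\mathcal E(x)+\mathrm{err}(x)+\xi\big).$$

*Proof.* Let $\mathcal K$ be the following polytope. A point $\nu\in\mathcal K$ gives a distribution on $\{0,1\}^A$ for every $A=S\cup S'\cup\{u,v\}$ with $S,S'\in\mathcal S$ and $u,v\in V$, and any two of these agree on their common coordinates. The polytope has a description of size $2^{O(d)}\mathrm{poly}(n)$, and projecting onto it is a convex quadratic program. Every $x$ defines a point of $\mathcal K$. The functions $\mathcal E$, $\mathrm{err}$ and $\mathcal T(x)$ extend linearly to $\mathcal K$ by taking expectations $\mathbb E_\nu$ term by term.

Given $\nu$, we will construct a random tree bound with polynomially bounded coefficients and

$$(6.1)\qquad\mathbb E\,\mathcal T(\nu)\le O\big(\log(2k)\,\mathcal E(\nu)+\mathrm{err}(\nu)+\xi\big).$$

Resampling until $\mathcal T(\nu)$ is at most twice this bound supplies the affine function required by Lemma 2.2, and the lemma follows.

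Let $p_S^u(z)=\Pr_\nu[x_u=1\mid x|_S=z]$, taken to be $0$ if the condition has probability zero. Define

$$\varepsilon_{uv}=\Pr_\nu[x_u\ne x_v],\qquad\rho_S(u)=\mathbb E_\nu|x_u-p_S^u|,\qquad\rho(u)=\max\Big\{\xi,\min_S\rho_S(u)\Big\}.$$

Jensen's inequality gives $\mathbb E_\nu|p_S^u-p_S^v|\le\varepsilon_{uv}$, and hence $|\rho_S(u)-\rho_S(v)|\le2\varepsilon_{uv}$. Also $\rho_S(u)=2\,\mathbb E_\nu(x_u-p_S^u)^2$, and conditional expectation minimizes the squared error. Taking $S=S(u)$ gives

$$(6.2)\qquad\langle\rho,1\rangle\le2\,\mathrm{err}(\nu)+\xi .$$

*The tree.* Order $\mathcal S$ uniformly at random, draw $b$ uniformly from $[1,2]$, and set $R_i=b\,2^{-i}$. Let $i(u)$ be the largest $i\ge0$ with $2^{-i}\ge\rho(u)$. For $0\le i\le i(u)$, let $S_i(u)$ be the first set $S$ with $\rho_S(u)\le R_i$. The set $S_0(u)$ is the same for all $u$.

The internal nodes are the nonempty prefixes of the sequences $(S_0(u),\dots,S_{i(u)}(u))$. Each node is associated with its last set. The leaf $u$ is attached to its full sequence. The depth is $O(\log(1/\xi))$.

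*The function.* A node with set $S$ and state $z$ has *estimate* $p_S^u(z)$ for each leaf $u$ below it. The leaf's own estimate is $x_u$. For an edge $uv$, let $j$ be the level of the lowest common ancestor. Let $\mathcal T_{uv}$ be the sum of three quantities:

- the absolute changes in the estimate for $u$ along the path from $u$ to that ancestor;
- the corresponding changes for $v$;
- the absolute difference between the ancestor's estimates for $u$ and $v$.

The triangle inequality gives $\mathcal T_{uv}\ge|x_u-x_v|$ for all states. So $\mathcal T=\frac12\mathbb E_{uv}\mathcal T_{uv}$ is a tree bound.

*The expectation.* Under $\nu$, the estimate at level $i$ has mean error at most $R_i$. Each of the two paths therefore costs at most $2\sum_{i\ge j}R_i\le4R_j$, and

$$\mathcal T_{uv}(\nu)\le8R_j+\varepsilon_{uv}.$$

Let $i^*=\min\{i(u),i(v)\}$. If $j=i^*$, then $R_j\le4(\rho(u)+\rho(v))$. Otherwise $S_i(u)\ne S_i(v)$ for $i=j+1\le i^*$, and $R_j\le4\cdot2^{-i}$.

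For a radius $R$, let $\mathcal A_R$ be the collection of sets $S$ with $\min\{\rho_S(u),\rho_S(v)\}\le R$. Let $\mathcal B_R$ be defined in the same way with the maximum. Given $R_i=R$, the two choices differ exactly when the first member of $\mathcal A_R$ is not in $\mathcal B_R$. Therefore

$$\sum_{i=1}^{i^*}2^{-i}\Pr[S_i(u)\ne S_i(v)]=\int_{2^{-i^*}}^1\frac{|\mathcal A_R\setminus\mathcal B_R|}{|\mathcal A_R|}\,dR\le2\varepsilon_{uv}\sum_{m=1}^{|\mathcal S|}\frac1m .$$

For the inequality, sort the sets by $\min\{\rho_S(u),\rho_S(v)\}$. The $m$th one lies in $\mathcal A_R\setminus\mathcal B_R$ for an interval of radii of length at most $2\varepsilon_{uv}$, and on that interval $|\mathcal A_R|\ge m$.

It follows that $\mathbb E\,\mathcal T_{uv}(\nu)\le O(\log2k)\,\varepsilon_{uv}+32(\rho(u)+\rho(v))$. Averaging over edges and using (6.2) proves (6.1). ∎

*Proof of Theorem 1.3.* Apply Lemma 6.2 to every predictor from Lemma 6.1. Minimize each resulting tree bound over all states with $\sum_ux_u=t$. Dynamic programming does this in time $2^{O(d)}\mathrm{poly}(W)$, recording at each node its state and the number of ones below it. Return the best cut $x$ found.

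If $x^*$ is optimal, then for a suitable tree bound in the list,

$$\mathcal E(x)\le\mathcal T(x^*)\le O(\log2k+L/\lambda)\,\mathcal E(x^*)+O(L\xi/\lambda).$$

Choose $\xi$ so that the last term is below $1/2W$. Both energies are multiples of $1/2W$, so this term can be absorbed, including when $\mathcal E(x^*)=0$. ∎

## 7 Lower bound for local column selection

We show that the factor $1/\delta$ in Theorem 1.1 is needed on the hypercube.

LEMMA 7.1. *Let $G$ be the hypercube on $\{\pm1\}^D$ and let $X_u=u$. Let $1\le j\le D$ and $k=\sum_{i<j}\binom Di$. Every family $\mathcal S$ of at most $\frac12e^{D/16}$ sets, each of size at most $D/8$, satisfies*

$$\sum_u\pi(u)\min_{S\in\mathcal S}\mathrm{dist}(X_u,S)^2\ge\frac j4\cdot\frac{\mathcal E(X)}{\lambda_{k+1}}.$$

*Proof.* The eigenvalue $2i/D$ has multiplicity $\binom Di$, so $\lambda_{k+1}=2j/D$. Also $\mathcal E(X)=2$.

Let $\Pi$ be an orthogonal projection of rank $r\le D/8$, and let $g$ be a standard Gaussian vector. For a uniform vertex $u$,

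$$\mathbb E_u\,e^{|\Pi u|^2/4}=\mathbb E_g\mathbb E_u\,e^{\Pi g\cdot u/\sqrt2}\le\mathbb E_g\,e^{|\Pi g|^2/4}=2^{r/2}.$$

Hence $\Pr[|\Pi u|^2\ge D/2]\le2^{r/2}e^{-D/8}\le e^{-D/16}$. By a union bound, at least half of the vertices have squared distance at least $D/2$ from every span in the family. The error is then at least $D/4$, as claimed. ∎

Given $\delta$, take $j=\max\{1,\lfloor1/2\delta\rfloor\}$ and let $D$ grow. Then $k\le D^j$ and $k^\delta\le\sqrt D$. So the lemma covers every family of $\mathrm{poly}(k)$ sets of $O(k^\delta)$ columns, and it gives a factor at least $1/16\delta$. This completes the proof of Theorem 1.1. Whether the remaining factor $\log(2/\delta)$ is necessary is open.
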